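# A Short Proof of Super-Linear Convergence for Federated Newton Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Newton sketch methods communicate sketched square-root Hessians in place of Hessians. Their main guarantee, due to Li et al. (2024), is that FedNDES reaches accuracy $\delta$ from any starting point in $O(\log\log(1/\delta))$ rounds, with a sketch size governed by the effective dimension. We give a short, self-contained proof. Its optimization part adds two scalar inequalities and never uses the exact Newton direction or decrement. Its probabilistic part is one moment estimate for all workers at once. The printed theorem is false when read literally, so we prove the quantitative form that its original proof aims at, and justify each correction by a counterexample. We also recover the local theorem for FedNS.

## 1 Introduction

The cost of federated learning is measured by the number of rounds and the size of the messages. Gradient methods send short messages for many rounds, and Newton's method sends large matrices for few rounds. Li et al. (2024) proposed two intermediate methods, FedNS and FedNDES, in which workers upload sketches of their square-root Hessians. Their main result, Theorem 2, is a global super-linear guarantee for FedNDES.

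Its proof invokes the centralized theorem of Lacotte, Wang and Pilanci (2021), which contains the difficulty. That argument needs a stable-rank embedding theorem, a comparison of sketched and exact Newton steps, and a recursion for the exact Newton decrement.

We follow the optimality gap $\Delta$ instead. Let $v$ be the sketched step, $s$ the sketched decrement and $\epsilon$ the sketching error. For small $s$, self-concordance of the objective $L$ gives

$$
\Delta\le(\tfrac12+\epsilon+s)s^2,\qquad L(w+v)-L(w)\le-(\tfrac12-\epsilon-s)s^2 .
$$

Adding these bounds the next gap by $2(\epsilon+s)s^2$. The second alone gives $s^2\le4\Delta$. This is the whole local analysis. Full proofs are in the appendix. The contributions are as follows.

**1) On the optimization front.** One lemma, using derivatives at a single point, handles the line search, both phases and the stopping rule.

**2) On the probabilistic front.** Grouping the $i$-th sketch rows of all workers into one summand removes the number of workers from the problem. The effective dimension then enters as a trace. No embedding theorem or matrix concentration inequality is quoted.

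**3) On the statement.** We identify the corrections that the printed theorem needs (Sections 3.2 and 4.2). Most importantly, the line search must test the global objective.

### 1.1 Related Work

**Newton sketch.** Pilanci and Wainwright (2017) introduced the method, and our local proof for FedNS follows their linear-quadratic recursion. Lacotte et al. (2021) obtained the effective-dimension version. Theirs is the closest earlier proof of the main theorem that we know.

**Function-value analyses.** The two-phase scheme and the self-concordance inequalities are classical (Boyd and Vandenberghe 2004; Nesterov 2004). Zhang and Xiao (2015) apply them to inexact steps while tracking the exact decrement. Karimireddy, Stich and Jaggi (2018) combine upper and lower models to get linear rates, also with approximate Hessians. See also Hazan (2019, §10.3). We use that idea with models whose leading terms cancel. A gap recursion of order $3/2$ also appears for cubic regularization (Nesterov 2008).

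**Hadamard sketches.** Tropp (2011) and Cohen, Nelson and Woodruff (2016) analyze a single transform. Distributed sketches are studied by Srinivasa, Davenport and Romberg (2020) and by Balabanov et al. (2022). Our estimate follows the symmetrization scheme of Rudelson (1999), as does that of Cohen et al. It uses the integration-by-parts proof of the matrix Khintchine inequality (Tropp 2018) and the Gaussian linearization of Hsu, Kakade and Zhang (2012).

## 2 Backgrounds

There are $m$ workers. Worker $j$ holds $n_j$ of the $N$ examples and has average loss $f_j:\mathbb R^M\to\mathbb R$. Norms are Euclidean or spectral.

### 2.1 Centralized Newton's Method

The objective is

$$
L=f+\lambda\alpha,\qquad f=\sum_j\frac{n_j}{N}f_j,\qquad\lambda>0 .
$$

Let $w^\star$ be its minimizer and $\Delta(w)=L(w)-L(w^\star)$. At a point $w$, write $g=\nabla L(w)$ and $H=\nabla^2L(w)$. Newton's method moves along $-H^{-1}g$.

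### 2.2 Newton's Method with Partial Sketching

Worker $j$ knows a matrix $A_j$ with $A_j^\top A_j=\frac{n_j}{N}\nabla^2f_j(w)$, padded with zero rows to a power-of-two height. A subsampled randomized Hadamard transform (SRHT) of size $k$ is

$$
S_j=k^{-1/2}R_jW_jD_j .
$$

Here $D_j$ is a diagonal matrix of independent uniform signs, $W_j$ is the Walsh–Hadamard matrix with entries $\pm1$, and $R_j$ samples $k$ rows uniformly, with or without replacement. The draws are independent across workers and rounds. A worker with fewer than $k$ rows uses $S_j=I$. The sketched Hessian is

$$
\widetilde H=\sum_j(S_jA_j)^\top(S_jA_j)+\lambda\nabla^2\alpha(w).
$$

We call the sketch **$\epsilon$-accurate** if $(1-\epsilon)H\preceq\widetilde H\preceq(1+\epsilon)H$.

## 3 Federated Learning with Newton's Methods

In each round the workers upload their gradients and the matrices $S_jA_j$. The server computes

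$$
v=-\widetilde H^{-1}g,\qquad s=(-g^\top v)^{1/2}=(v^\top\widetilde Hv)^{1/2}.
$$

### 3.1 Federated Newton Sketch (FedNS)

FedNS takes the unit step $w\leftarrow w+v$.

### 3.2 Dimension-Efficient Sketching (FedNDES)

The parameters are $a\in(0,\frac12)$, $b\in(0,1)$, $\eta>0$, a tolerance $\delta$, and sketch sizes $\overline m_1,\overline m_2$. Start from $w_0$ with $k=\overline m_1$ and repeat:

1. Compute $v$ and $s$ from sketches of size $k$. If $s^2\le\frac34\delta$, return $w$.
2. Take the first $\mu\in\{1,b,b^2,\dots\}$ with $L(w+\mu v)\le L(w)-a\mu s^2$.
3. Set $w\leftarrow w+\mu v$. Set $k=\overline m_1$ if $s>\eta$, and $k=\overline m_2$ otherwise.

These are the rules of Lacotte et al., whose theorem the original proof applies. The pseudocode of Li et al. differs in two places. It calls the negative number $g^\top v$ the decrement, which we read as a misprint for $s$ in steps 1 and 3. It also runs step 2 on each local objective separately, and that loop need not terminate (Example 1).

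**Complexity Analysis.** A sketch costs $O(kM)$ numbers per worker. Each trial step costs one scalar per worker. The proof of Lemma 2 gives an explicit lower bound on $\mu$, so all trials fit in one exchange.

## 4 Theoretical Guarantees

**Assumption 1 (Convexity).** The functions $f_j$ and $\alpha$ are convex and twice differentiable, and $\nabla^2\alpha\succeq I$.

**Definition 1 (Effective dimension).** Let

$$
d=\tilde d_\lambda=\sup_w\operatorname{tr}\big[\nabla^2f(w)(\nabla^2f(w)+\lambda I)^{-1}\big]\le M .
$$

For $\epsilon,p\in(0,1)$ and a sufficiently large absolute constant $C$, put

$$
K(\epsilon,p)=\frac{Cq(d+q)}{\epsilon^2},\qquad q=\Big\lceil\log\frac{d+2}{\epsilon p}\Big\rceil .
$$

### 4.1 Convergence Analysis for FedNS

**Assumption 2 (Curvature).** We have $\gamma I\preceq\nabla^2L(w^\star)\preceq\beta I$ with $\gamma>0$. Write $\kappa=\beta/\gamma$.

**Assumption 3 (Lipschitz Hessian).** The map $\nabla^2L$ is $G$-Lipschitz.

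**Theorem 1 (FedNS).** *Under Assumptions 1–3, let $\|w_0-w^\star\|\le\gamma/(8G)$ and $\epsilon_t=1/(8\max\{\kappa,\log(1+t)\})$. Suppose round $t$ uses a sketch size of at least $K(\epsilon_t,p/(2t^2))$. With probability at least $1-p$, for all $t\ge1$,*

$$
\|w_t-w^\star\|\le\min\Big\{\frac12,\ \frac{1}{\log(1+t)}\frac\beta\gamma\Big\}\|w_{t-1}-w^\star\|. \tag{1}
$$

*If all rounds use one size $k$, then for each $t$, (1) holds with probability at least $1-c_1e^{-c_2k/\log^2(1+t)}$, where $c_1,c_2>0$ depend only on the problem instance.*

The last sentence is the form printed by Li et al. For the SRHT, its constants cannot be absolute (Example 5).

### 4.2 Convergence Analysis for FedNDES

**Assumption 4 (Self-concordance).** Every restriction $\varphi(t)=L(w+th)$ satisfies $|\varphi'''|\le2(\varphi'')^{3/2}$.

Put $\theta=\min\{\eta,(1-2a)/32\}$ and $\nu=ab\theta^2$. These depend only on the parameters of the algorithm.

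**Theorem 2 (FedNDES).** *Under Assumptions 1 and 4, let $w_0$ be arbitrary, $\delta\in(0,\frac13]$, $p\in(0,1)$ and $\epsilon\in(0,\theta]$. Set*

$$
T=\underbrace{\Big\lceil\frac{2\Delta(w_0)}{\nu}\Big\rceil}_{T_1}
+\underbrace{\Big\lceil\log_{3/2}\log_2\frac1\delta\Big\rceil}_{T_2}
+\underbrace{\Big\lceil\frac{\log(1/\delta)}{\log(1/(16\epsilon))}\Big\rceil}_{T_3}+2 .
$$

*Suppose $\overline m_1\ge K(\theta,p/T)$ and $\overline m_2\ge K(\epsilon,p/T)$. With probability at least $1-p$, FedNDES returns within $T$ rounds a point $w$ with $L(w)-L(w^\star)\le\delta$.*

*In particular, for $\tau\in(0,1]$, the choice $\epsilon=\theta\delta^{\tau/2}$ gives*

$$
T=O\Big(\Delta(w_0)+\frac1\tau+\log\log\frac1\delta\Big),
$$

*with $\overline m_1$ of order $d+1$ and $\overline m_2$ of order $(d+1)\delta^{-\tau}$, up to logarithmic factors.*

A larger $\delta$ is covered by running with tolerance $\frac13$. Since $\frac\lambda2\|w-w^\star\|^2\le\Delta(w)$, the tolerance $\min\{\frac13,\lambda\delta^2/2\}$ gives $\|w-w^\star\|\le\delta$, again in $O(\log\log(1/\delta))$ rounds.

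**Relation to the printed statement.** Li et al. state "$T=O(\log\log(1/\delta))$, $k=\Omega(\tilde d_\lambda)$". Their proof makes this precise. It includes a term proportional to $\Delta(w_0)$, suppresses logarithms, and takes $p\asymp1/d$ and $\overline m_2\asymp d\log(d/\delta)/\delta$. Theorem 2 with $\tau=\frac12$ attains the same order of rounds within that sketch budget. With $\tau=1/\log\log(1/\delta)$, the factor $1/\delta$ drops to $\delta^{-o(1)}$.

Three qualifications absent from the printed statement are unavoidable.

- The sketch sizes cannot be independent of $\delta$ (Example 2).
- A first-phase size $\overline m_1=O(d)$ does not suffice for a round bound independent of $\lambda$ (Example 3). This is why our $\overline m_1$ contains $d\log d$, whereas the bound displayed in their proof has only additive logarithms.
- Self-concordance of the loss alone does not suffice (Example 4). Lacotte et al. assume it for the regularizer too.

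The constant in Assumption 4 is a normalization. If the individual losses and $\alpha$ are self-concordant, the assumption holds for $\sigma L$ with $\sigma=\max\{N,1/\lambda\}$. This scaling leaves $v$, $\mu$ and $d$ unchanged and multiplies $\Delta$ and $s^2$ by $\sigma$.

## 5 Compared with Related Work

**Compared with the centralized proof.** The table shows what replaces each part of the earlier argument. LWP denotes Lacotte et al. (2021), and CNW denotes Cohen et al. (2016).

| Task | Earlier argument | This paper |
|---|---|---|
| Sketch accuracy | Subspace moment bound, then a block decomposition to reach stable rank (CNW, Theorems 9 and 1) | One moment bound |
| Sketched versus exact step | Comparison of directions and decrements (LWP, Theorem 1) | Not needed |
| First phase | LWP, Lemma 2 | Inequality (6) |
| Second phase | Exact decrement at the new point (LWP, Lemma 3) | Sum of (6) and (7) |
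| Trade-off in $\tau$ | Recursion of order $1+\tau$ (LWP, Lemmas 3 and 4) | Substitution for $\epsilon$ |

Our recursion has order $3/2$ rather than $2$. This affects only the constant in front of $\log\log(1/\delta)$.

**Compared with the federated proof.** Li et al. pass to the centralized case through the sum $\sum_jS_jA_j$. Its Gram matrix has cross terms that $\widetilde H$ lacks, and $[S_1,\dots,S_m]$ is not an SRHT. Lemma 1 treats the matrix that the server actually forms.

## 6 Conclusion

The global guarantee for FedNDES follows from one moment estimate and the two basic inequalities of self-concordance. The optimization argument uses only $\epsilon$-accuracy, so it applies unchanged to any other spectral approximation of the Hessian.

## Appendix A. Proofs

We use two standard consequences of Jensen's inequality.

- **Symmetrization** (Ledoux and Talagrand 1991, Chapters 4 and 6). For independent bounded random matrices $Y_i$, independent standard Gaussians $z_i$ and $r\ge1$,
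$$\mathbb E\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|^r\le(2\pi)^{r/2}\,\mathbb E\Big\|\sum_iz_iY_i\Big\|^r.$$
- **Sampling comparison** (Hoeffding 1963, Theorem 4; Gross and Nesme 2010). A convex function of the sum of $k$ uniform draws from a finite list of matrices has no larger expectation without replacement than with replacement.

### A.1 Accuracy of the Federated Sketch

**Lemma 1.** *Under Assumption 1, at any fixed $w$, a sketch of size $k\ge K(\epsilon,p)$ is $\epsilon$-accurate with probability at least $1-p$.*

*Proof.* Omit the workers with $S_j=I$, who contribute no error. Put $U_j=A_jH^{-1/2}$ and $B=\sum_jU_j^\top U_j$. Since $H\succeq\nabla^2f+\lambda I$, we have $B\preceq I$ and $\operatorname{tr}B\le d$. Let $\xi_{ji}^\top$ be row $i$ of $\sqrt k\,S_j$, and set

$$
Y_i=\sum_jU_j^\top\xi_{ji}\xi_{ji}^\top U_j,\qquad
Z=\Big\|\frac1k\sum_{i=1}^kY_i-B\Big\|=\|H^{-1/2}\widetilde HH^{-1/2}-I\| .
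$$

It suffices to show that $\zeta:=(\mathbb EZ^{2q})^{1/(2q)}\le\epsilon/3$, since Markov's inequality then gives $\Pr(Z>\epsilon)\le9^{-q}\le p$. By the sampling comparison, applied to one worker at a time, we may sample with replacement. Given the signs, the $Y_i$ are then independent with mean $B$.

*The summands have small trace.* Write $\operatorname{tr}Y_i=\xi^\top Q\xi$. Here $\xi=(\xi_{ji})_j$ is a uniform sign vector, and $Q=\operatorname{diag}(U_jU_j^\top)$ satisfies $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le d$. For a standard Gaussian vector $z$, the bound $\cosh x\le e^{x^2/2}$ gives

$$
\mathbb Ee^{\xi^\top Q\xi/4}=\mathbb Ee^{z^\top Q^{1/2}\xi/\sqrt2}\le\mathbb Ee^{z^\top Qz/4}=\det(I-Q/2)^{-1/2}\le e^{d/2}.
$$

Hence $\Pr(\operatorname{tr}Y_i>2d+4x)\le e^{-x}$. So $R=\max_i\operatorname{tr}Y_i$ satisfies, for integers $r\ge1$,

$$
\mathbb ER^r\le k(2d+4r)^r. \tag{2}
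$$

*The symmetrized sum.* Fix the $Y_i$, and put $X=k^{-1}\sum_iz_iY_i$ and $V=k^{-2}\sum_iY_i^2$. For $r\ge2$, Gaussian integration by parts gives

$$
\mathbb E_z\operatorname{tr}X^{2r}
=\frac1{k^2}\sum_i\sum_{l=0}^{2r-2}\mathbb E_z\operatorname{tr}(Y_iX^lY_iX^{2r-2-l})
\le2r\|V\|\,\mathbb E_z\operatorname{tr}X^{2r-2}.
$$

Indeed, each trace in the sum is at most $\operatorname{tr}(Y_i^2X^{2r-2})$, by the weighted AM–GM inequality in an eigenbasis of $X$. Iterate down to $\mathbb E_z\operatorname{tr}X^2=\operatorname{tr}V\le R^2/k$. Since $Y_i^2\preceq RY_i$, we also have $\|V\|\le R(1+Z)/k$. Therefore

$$
\mathbb E_z\|X\|^{2q}\le(2q/k)^qR^{q+1}(1+Z)^q. \tag{3}
$$

*Conclusion.* Symmetrize conditionally on the signs, apply (3), and use Cauchy–Schwarz:

$$
\zeta^{2q}\le(4\pi q/k)^q\,(\mathbb ER^{2q+2})^{1/2}\,(1+\zeta)^q .
$$

By (2),

$$
\frac{\zeta^2}{1+\zeta}\le4\pi q\,k^{-1+1/(2q)}\big(16(d+q)\big)^{1+1/q}.
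$$

The right side decreases in $k$. At $k=K(\epsilon,p)$ it is $O(\epsilon^2/\sqrt C)$, because $d$, $q$ and $1/\epsilon$ are all at most $e^q$. For large $C$ it is at most $\epsilon^2/12$, which forces $\zeta\le\epsilon/3$. ∎

### A.2 Convergence Analysis for FedNS

*Proof of Theorem 1.* Let $e=w-w^\star$ satisfy $\|e\|\le\gamma/(8G)$, and let the sketch be $\epsilon$-accurate with $\epsilon\le\frac18$. The Lipschitz condition gives $\frac78\gamma I\preceq H\preceq\frac98\beta I$ and $\|He-g\|\le\frac G2\|e\|^2$. Thus

$$
\|e+v\|=\big\|\widetilde H^{-1}\big[(\widetilde H-H)e+(He-g)\big]\big\|
\le\Big(2\kappa\epsilon+\frac{G\|e\|}{\gamma}\Big)\|e\|. \tag{4}
$$

If rounds $1,\dots,t$ are $1/(8\kappa)$-accurate, each at least halves the error. Then

$$
G\|w_{t-1}-w^\star\|/\gamma\le2^{1-t}/8\le1/(8\log(1+t)).
$$

If round $t$ is also $\epsilon_t$-accurate, (4) gives (1). Lemma 1, applied conditionally on the past, and $\sum_tp/(2t^2)\le p$ prove the first claim.

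For the second, note that $\|Y_i\|\le\|\xi\|^2\le2N$. Apply Hoeffding's scalar inequality to each entry, conditionally on the signs. A round then fails to be $\epsilon$-accurate with probability at most $2M^2e^{-ck\epsilon^2}$, where $c=c(M,N)>0$. So (1) fails with probability at most

$$
2M^2\big(te^{-ck/(64\kappa^2)}+e^{-ck\epsilon_t^2}\big).
$$

This has the required form once $k/\log^2(1+t)$ exceeds a constant. Below that constant, a large $c_1$ makes the claim trivial. ∎

### A.3 Convergence Analysis for FedNDES

**Lemma 2.** *Under Assumptions 1 and 4, let the sketch at $w$ be $\epsilon$-accurate with $\epsilon\le\theta$. Let $\Delta$ and $\Delta_+$ be the gaps before and after the step.*

- *(a) If $s\le\frac12$, then $\Delta\le\frac43s^2$.*
- *(b) If $s>\theta$, then $\Delta_+\le\Delta-\nu$.*
- *(c) If $s\le\theta$, then $s^2\le4\Delta$ and $\Delta_+\le8(\epsilon+s)\Delta\le\Delta/2$.*

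*Proof.* For $h\ne0$, let $r=(h^\top Hh)^{1/2}$ and $\varphi(t)=L(w+th)$. Assumption 4 says that $(\varphi'')^{-1/2}$ is 1-Lipschitz. So $r^2/(1+tr)^2\le\varphi''(t)\le r^2/(1-tr)^2$ for $t\ge0$, where the upper bound needs $tr<1$. Integrating twice gives

$$
r-\log(1+r)\le L(w+h)-L(w)-g^\top h\le\psi(r):=-r-\log(1-r), \tag{5}
$$

where the upper bound needs $r<1$.

Put $c=(1-\epsilon)^{-1/2}<1.02$. Accuracy gives $(v^\top Hv)^{1/2}\le cs$ and $|g^\top h|=|v^\top\widetilde Hh|\le csr$. From $\psi(y)\le\frac{y^2}2+\frac{y^3}{3(1-y)}$ we get

$$
\psi(cx)\le(\tfrac12+\epsilon+x)x^2\qquad(0\le x\le\tfrac12).
$$

Take $h=\mu v$ in the upper bound of (5), and $h=w^\star-w$ in the lower bound. This yields

$$
L(w+\mu v)-L(w)\le-\mu s^2+\psi(c\mu s)\le-(\tfrac12-\epsilon-\mu s)\mu s^2 \tag{6}
$$

for $0<\mu\le1$ with $\mu s\le\frac12$, and

$$
\Delta\le\sup_{r\ge0}\{csr-r+\log(1+r)\}=\psi(cs)\le(\tfrac12+\epsilon+s)s^2 \tag{7}
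$$

for $s\le\frac12$. Part (a) follows from (7).

Since $\frac12-2\theta\ge a$, (6) shows that the line search accepts every $\mu\le\min\{1,\theta/s\}$. If $s>\theta$, the chosen step therefore has $\mu\ge b\theta/s$. The decrease is at least $a\mu s^2\ge\nu$, which proves (b).

If $s\le\theta$, then $\mu=1$. By (6), $\Delta\ge\Delta-\Delta_+\ge s^2/4$. Adding (6) and (7) gives $\Delta_+\le2(\epsilon+s)s^2$. Together with $\epsilon+s\le\frac1{16}$, these prove (c). ∎

*Proof of Theorem 2.* Apply Lemma 1 conditionally on the past in each of the first $T$ rounds. With probability at least $1-p$, all sketches of size $\overline m_1$ are $\theta$-accurate and all sketches of size $\overline m_2$ are $\epsilon$-accurate. Work on this event, and number the rounds from $0$.

If the algorithm stops, then $s^2\le\frac34\delta\le\frac14$, and (a) gives $\Delta\le\delta$. It remains to show that it stops by round $T-1$. Suppose it has not stopped earlier.

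By (b) and (c), the gap never increases, and it falls by at least $\nu/2$ per round while it is at least $\nu$. Hence $\Delta_t<\nu<2^{-11}$ for $t\ge T_1$. Case (b) is now impossible, so $s_t\le\theta\le\eta$. Every round $t>T_1$ therefore uses $\overline m_2$.

For those rounds, (c) gives $\Delta_{t+1}\le8\epsilon\Delta_t+16\Delta_t^{3/2}$. In terms of $u_t=2^{10}\Delta_t\le\frac12$, this implies

$$
u_{t+1}\le\max\{u_t^{3/2},\ 16\epsilon u_t\}.
$$

Among $T_2+T_3$ such rounds, the first term is the maximum at least $T_2$ times, or the second is the maximum at least $T_3$ times. Since $u_t$ is nonincreasing,

$$
u_{T-1}\le\max\{2^{-(3/2)^{T_2}},\ (16\epsilon)^{T_3}\}\le\delta .
$$

By (c), $s_{T-1}^2\le4\Delta_{T-1}\le\frac34\delta$, so the algorithm stops. ∎

## Appendix B. Counterexamples to the Literal Statements

These examples justify the formulation of the theorems and are not used in the proofs. Except in Example 4, $\alpha(w)=\|w\|^2/2$.

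**Example 1 (Local line search).** Take two workers with one example each and local objectives $L_{1,2}(w)=\frac12(w\mp4)^2+\frac12w^2$. The sketches are exact. At $w_0=1$ we have $v=-1$ and $s^2=2$, so the algorithm does not stop. But $L_1(1-\mu)-L_1(1)=2\mu+\mu^2>0$ for every $\mu>0$. The first worker backtracks forever.

**Example 2 (Sketch sizes independent of $\delta$).** Suppose all sketch sizes are at most $k_0$. Take one worker, $M=1$ and $f(w)=w^2/2$, with square root a unit vector $x\in\mathbb R^n$, where $n>k_0$. Then $d<1$. Each step multiplies $w$ by a number

$$
1-b^i\frac{1+\lambda}{\|Sx\|^2+\lambda},\qquad i\ge0 .
$$

There are finitely many possible $S$, and for each of them $\|Sx\|^2$ is nonconstant on the sphere. For generic $x$, none of these factors vanishes. They tend to $1$ as $i\to\infty$, so they are bounded away from zero. From $w_0\ne0$, accuracy $\delta$ therefore takes $\Omega(\log(1/\delta))$ rounds.

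**Example 3 (First-phase size $O(d)$).** Fix $T$ and a constant $C_0$, and let $\overline m_1\le C_0M$ with $M$ a power of two. Take one worker and $f(w)=\|w\|^2/2$. Let $A$ be the first $M$ columns of $I_n$, with $n\gg M^2$. Then $d=M/(1+\lambda)$.

Given the signs, each row of $SA$ is one of $M$ equally likely vectors. By the coupon collector effect, as in Tropp (2011), $T$ successive sketches of size $\overline m_1$ all have a nonzero kernel with probability tending to $1$ as $M\to\infty$.

Let $P$ project onto such a kernel, and suppose $Pw\ne0$. As $\lambda\to0$, we have $\lambda v\to-Pw$ and $s\to\infty$. The largest real step satisfying the line-search inequality is asymptotic to $2(1-a)\lambda$. Fix $c\ne1$ in $(2b(1-a),2(1-a))$, and let $\lambda=b^i/c$ with $i\to\infty$. The update then tends to the invertible map $w\mapsto(I-cP)w$.

A generic unit vector $w_0$ has $Pw\ne0$ at every step of each of the finitely many limiting trajectories. So for small $\lambda$, with high probability, the algorithm neither stops nor switches to $\overline m_2$ within $T$ rounds, and $\|w_T\|\ge\frac12|1-c|^T$. Yet $\Delta(w_0)\le1$.

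**Example 4 (Regularizer only twice differentiable).** Take $M=1$ and zero loss. Near $0$, let $\alpha'(w)=w(1+1/l)$ with $l=\log(1/|w|)$. Then $\alpha''=1+1/l+1/l^2$, and $\alpha$ extends to a function satisfying Assumption 1. A full Newton step maps $w$ to $w/(l^2+l+1)$, and shorter steps make less progress. So $l$ grows by $O(\log l)$ per round. Accuracy $\delta$ takes $\Omega(\log(1/\delta)/\log\log(1/\delta))$ rounds.

**Example 5 (Absolute constants in Theorem 1).** Use the objective of Example 2 with $\lambda=1$, so that $\beta=\gamma$. Let $x$ be constant on its first $r$ coordinates and zero elsewhere, where $r\ge2$ is a power of two. Sample $k=r^2<n$ rows with replacement.

With probability $2^{-r}$ the first $r$ signs are positive, and then a fraction $1-1/r$ of the entries of $WDx$ vanish. Thus $Sx=0$ with probability at least $2^{-r}(1-1/r)^{r^2}\ge8^{-r}$. In that case FedNS maps $w$ to $-w$. The printed contraction at $t=2$ therefore fails with probability at least $64^{-\sqrt k}$, which exceeds $c_1e^{-c_2k/\log^23}$ for large $k$.
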